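# Smoothed Stability and Sample Complexity of Stochastic Multiobjective Optimization Problems with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately the probability measure of a stochastic multiobjective problem with complementarity constraints must be known. The problem has $n$ variables in a compact convex set, $m\le n$ complementarity constraints whose expectations have Lipschitz Jacobians, and $s$ Lipschitz objectives. No error bound or constraint qualification is assumed. Instead, as in smoothed analysis, the constraints carry a small Gaussian affine perturbation and the convex set a small random enlargement. We prove that, with high probability, a prescribed set containing a nearly feasible point lies close to a well-conditioned feasible point, with all tolerances polynomial in the dimension. Hence, for Lipschitz sub-Gaussian integrands and fixed $s$, polynomially many samples determine the Pareto front of the smoothed instance up to $\epsilon$-dominance. This holds although the feasible set can jump under exponentially small changes of the measure. We also give affine instances on which every estimator of the front needs a sample of size exponential in $s$.

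**Key words:** *SMOPCC, stability, smoothed analysis, quantitative Sard theorem, sample average approximation.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31, 90C33.*

## 1 Introduction

Decisions with several criteria and an equilibrium condition usually depend on a distribution that is known only through data. A basic question is how much data such a model needs. We study it for the stochastic multiobjective optimization problem with complementarity constraints (SMOPCC)

$$\begin{array}{ll}\min & \mathbb E_P[f(z,\xi)]\\ \text{s.t.} & z\in Z,\\ & 0\le \mathbb E_P[G(z,\xi)]\perp \mathbb E_P[H(z,\xi)]\ge 0,\end{array}\tag{1.1}$$

where $Z\subset\mathbb R^n$ is compact and convex, $f$ has $s$ components, and $G,H$ have $m$ components each.

Liu and Liang [8] studied the dependence of (1.1) on $P$ by the method of probability metrics [14]. Their treatment of optimal values and solutions assumes a uniform error bound, which makes the feasible set Lipschitz in $P$ [9]. Their exponential estimate for the sample average approximation (SAA) assumes metric regularity. Convergence of multiobjective SAA is also treated in [5, 6, 7], and finite-sample bounds for metrically regular stochastic constraints are given in [11].

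Bounds based on regularity are only as good as the regularity constant. Regularity is generic [15], but there are $2^m$ branches, and one nearly degenerate branch spoils the constant. Quantitative Sard theorems [18] and condition estimates for real polynomial systems [3] control all solutions at once, and lose a factor exponential in the dimension. Theorem 4.3 shows that such a loss does occur for (1.1), even after random perturbation. An argument through stability of the whole feasible set therefore cannot give a polynomial sample size.

We show that the optimal values are much more stable than the feasible set. We use the smoothed model of Spielman and Teng [17], in which an arbitrary instance receives a random perturbation of size $\sigma$. All conclusions concern the perturbed instance. For $m\le n$, expected constraints with Lipschitz Jacobians, and Lipschitz objectives, the results are as follows.

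1. Theorem 3.3 replaces the error bound. With high probability, if a prescribed set contains a point of small residual, then close to that set there is a feasible point that persists under every small change of the measure. All tolerances are polynomial in $n$, $1/\sigma$ and the bounds on the data.

2. For fixed $s$, the Pareto front is stable up to $\epsilon$-dominance on a ball of measures of inverse polynomial radius (Theorem 3.5). If the objectives also carry a common random linear term, the solution selected by a given reference point is stable in decision space, with a radius independent of $s$ (Theorem 3.6).

3. For Lipschitz sub-Gaussian integrands, SAA recovers the front in this sense from a sample of size polynomial in $n,m$ and exponential in $s$ (Theorem 4.2). No estimator avoids the exponential dependence on $s$ (Theorem 4.3).

The closest earlier results are polynomial smoothed bounds for the condition of linear programs [4], for the gaps of binary linear programs [2], and for their multiobjective versions [13]. They rely on convexity or on a fixed discrete set of candidates. We know of no earlier bound of this kind for general nonlinear equations or complementarity systems. Our proof does not show that all approximate solutions are well conditioned. It repeatedly exchanges one approximate solution for another, possibly far away and on another branch, while doubling a determinant. Determinant doubling is familiar from barycentric spanners [1]. The treatment of inactive constraints follows [2], and Theorem 3.6 uses a continuous form of the isolation lemma [2, 10].

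Section 2 describes the model and collects elementary facts. Section 3 proves the stability results, and Section 4 treats sampling.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B$ for the closed unit ball, $d(z,D)$ for Euclidean distance, and $e_j$ for the coordinate vectors. The Hausdorff distance in the maximum norm is $\mathbb H$. It is $0$ if both sets are empty and $+\infty$ if exactly one is. The singular values of a $k\times n$ matrix $J$, $k\le n$, are $\mu_1(J)\ge\dots\ge\mu_k(J)$. They are $1$-Lipschitz in $J$. We put $\mu_0=+\infty$.

### 2.1 Smoothed instances and Pareto fronts

We consider measures $Q$ under which the expectations of $f,G,H$ are finite and continuous on $Z+\mathcal B$, and write $f_Q=\mathbb E_Q[f(\cdot,\xi)]$. Following [8], let

$$\mathbf D_o(P,Q):=\sup_{z\in Z+\mathcal B}\big\|\mathbb E_P[(f,G,H)(z,\xi)]-\mathbb E_Q[(f,G,H)(z,\xi)]\big\|_\infty .$$

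The following assumption is in force throughout. It concerns $P$ only.

**Assumption 2.1.** We have $1\le m\le n$, and there are $L,R\ge1$ such that:

(a) $Z\subset L\mathcal B$ is nonempty, compact and convex;

(b) on $Z+2\mathcal B$, the map $\mathbb E_P[(G,H)(\cdot,\xi)]$ has an $L$-Lipschitz Jacobian of norm at most $L$;

(c) on $Z+\mathcal B$, each component of $f_P$ is $L$-Lipschitz and has oscillation at most $R$.

Fix $\sigma\in(0,1]$. Let $A\in\mathbb R^{2m\times n}$ and $a\in\mathbb R^{2m}$ have independent $N(0,\sigma^2)$ entries. Let $\zeta$ be independent of them and uniform on $[0,\sigma]$. The *smoothed instance* has constraint functions and feasible set

$$(G_Q,H_Q)(z):=\mathbb E_Q[(G,H)(z,\xi)]+Az+a,$$
$$\mathcal F(Q):=\{z\in Z+\zeta\mathcal B:\ 0\le G_Q(z)\perp H_Q(z)\ge0\}.$$

The triple $(A,a,\zeta)$ is drawn once and is the same for all $Q$. We also use the relaxed set

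$$\mathcal F_\eta(P):=\{z\in Z+\zeta\mathcal B:\ \|\min\{G_P(z),H_P(z)\}\|_\infty\le\eta\}.$$

Clearly

$$\mathbf D_o(P,Q)\le\eta\quad\Longrightarrow\quad \mathcal F(Q)\subset\mathcal F_\eta(P).\tag{2.1}$$

Let $E(Q):=f_Q(\mathcal F(Q))$, and let the Pareto front $\vartheta(Q)$ be its set of minimal elements in the componentwise order. By compactness, $\vartheta(Q)+\mathbb R^s_+=E(Q)+\mathbb R^s_+$. We compare fronts by

$$\mathbb H^+(\vartheta,\vartheta'):=\mathbb H(\vartheta+\mathbb R^s_+,\ \vartheta'+\mathbb R^s_+).$$

Thus $\mathbb H^+\le\epsilon$ means that each point of either front is dominated, up to $\epsilon$ in every objective, by a point of the other. This is the additive form of the approximation notion in [12].

### 2.2 Elementary lemmas

**Lemma 2.2.** *Let $F:z_0+\varrho\mathcal B\to\mathbb R^k$ have an $L$-Lipschitz Jacobian $J$, with $\mu_k(J(z_0))\ge\mu>0$ and $\varrho\le\mu/L$. If $\tilde F$ is continuous on this ball and $\|F(z_0)\|+\sup\|\tilde F-F\|\le\mu\varrho/2$, then $\tilde F$ has a zero in the ball.*

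*Proof.* Let $M$ be a right inverse of $J(z_0)$ with $\|M\|\le1/\mu$. For $\|y\|\le\mu\varrho$,
$$\|y-\tilde F(z_0+My)\|\le\mu\varrho/2+L\varrho^2/2\le\mu\varrho.$$
Apply Brouwer's fixed point theorem. □

**Lemma 2.3.** *Let $J,J'$ be $m\times n$ matrices, let $\theta>0$, and put $\Delta(J):=\det(\mathrm{Id}+\theta^{-2}JJ^T)$.*

(i) *If $\|J-J'\|\le\theta/m$, then $\Delta(J')\ge\Delta(J)/3$.*

(ii) *Let $w$ be column $j$ of $J$, let $\hat J$ consist of the other columns, and put $S=\theta^2\mathrm{Id}+\hat J\hat J^T$. Then $\Delta(J)=\Delta(\hat J)(1+w^TS^{-1}w)$. If a unit vector $v$ satisfies $\|Jv\|\le2\theta$ and $v_j^2\ge1/n$, then $\Delta(\hat J)\ge\Delta(J)/(5n)$.*

(iii) *Deleting a suitable row of $J$ leaves a matrix with $\mu_{m-1}\ge\mu_{m-1}(J)/\sqrt m$.*

(iv) *If $\mu_m(J),\mu_m(J')\ge\mu>0$, the orthogonal projections onto their kernels satisfy $\|\Pi-\Pi'\|\le2\|J-J'\|/\mu$.*

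*Proof.* (i) The function $x\mapsto\log(1+x^2/\theta^2)$ is $1/\theta$-Lipschitz. Apply this to each singular value.

(ii) The identity is the rank-one determinant formula. Let $M=\mathrm{Id}+\theta^{-2}J^TJ$, so that $\det M=\Delta(J)$. Cramer's rule and the Cauchy–Schwarz inequality give
$$\Delta(\hat J)/\Delta(J)=(M^{-1})_{jj}\ge v_j^2/(v^TMv)\ge1/(5n).$$

(iii) Let $u$ be a unit left singular vector for $\mu_m(J)$, and choose $i$ with $u_i^2\ge1/m$. A unit vector $y$ with $y_i=0$ has $(u^Ty)^2\le1-1/m$. Hence $\|J^Ty\|^2\ge\mu_{m-1}(J)^2/m$.

(iv) Write $\Pi-\Pi'=(\mathrm{Id}-\Pi')\Pi-\Pi'(\mathrm{Id}-\Pi)$. The first term equals $J'^{+}(J'-J)\Pi$, where $J'^+$ is the pseudoinverse. The transpose of the second term has the same form. □

Finally, let $A_j$ be column $j$ of $A$ and fix $\tau\in\mathbb R$. We use the following fact twice.

**(G)** On the hyperplane $\{z_j=\tau\}$, the map $Az+a$ is determined by $a+\tau A_j$ and the columns other than $A_j$. Given these, the entries of $A_j$ are independent Gaussians of variance $\sigma^2/(1+\tau^2)$. The same holds for a single row.

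## 3 Stability of SMOPCC

In this section probabilities refer to the smoothing. The events defined by existence statements are projections of Borel sets in Polish spaces, so they are measurable in the completed probability space. Conditional estimates use Fubini's theorem and need no measurable choice of witnesses.

### 3.1 Feasible points

Write $\Phi=(G_P,H_P)$. A *branch* is a set $I\subset\{1,\dots,2m\}$ containing exactly one of $i$ and $m+i$ for each $i\le m$. Let $\Phi_I$ be the corresponding subvector and $J_I$ its Jacobian. A *pair* $(I,z)$ consists of a branch and a point of $Z+2\mathcal B$.

Let $0<t<1/3$ and $\Lambda:=2nL\sigma^{-1}\log(1/t)$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. We assume

$$t\le\Lambda^{-C_*}\tag{3.1}$$

for a sufficiently large absolute constant $C_*$. In each of the finitely many estimates below, $x\lesssim t^{p+1}$ then implies $x\le t^p$. We make no attempt to optimize exponents.

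Let $\Omega_0:=\{\|A\|\le\Lambda\}$. Each entry of $A$ exceeds $\sqrt{2\log(1/t)}$ in modulus with probability at most $2t$. Hence $\mathrm{Prob}(\Omega_0^c)\lesssim t$. On $\Omega_0$, the Jacobian of $\Phi$ has norm at most $2\Lambda$.

Fix a nonempty compact set $D\subset Z+\mathcal B$, not depending on $(A,a)$, and put

$$r_I(z):=\max\Big\{d(z,D),\ \max_{i\notin I}\,(-\Phi_i(z))\Big\}.$$

This quantity does not involve the rows in $I$. Set

$$\rho=t^{11},\qquad\theta=t^{19},\qquad\ell=t^{21},$$

and define $\Delta$ with this $\theta$. A pair has *level $k$* if

$$\|\Phi_I(z)\|\le(k+1)t^{39},\qquad r_I(z)\le(k+1)t^{20}.$$

It then also has every higher level. Let $K$ be the least integer with $2^K>(1+4\Lambda^2\theta^{-2})^m$, so that $K\lesssim1$. Consider the following events.

- $\mathcal E_k$: some pair of level $k$ has $\Delta(J_I(z))\ge2^k$. In particular, $\mathcal E_0$ says that a pair of level $0$ exists.
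- $\mathcal G$: some pair of level $K$ has $\mu_m(J_I(z))\ge\theta$ or $\mu_{m-1}(J_I(z))\ge\rho$.
- $\mathcal R$: some pair has $\Phi_I(z)=0$, $\mu_m(J_I(z))\ge t^{27}$ and $r_I(z)\le t$.

The first proposition removes all small singular values but one.

**Proposition 3.1.** $\mathrm{Prob}\big((\Omega_0\cap\mathcal E_0)\setminus\mathcal G\big)\lesssim t$.

*Proof.* If $m=1$, then $\mathcal E_0\subset\mathcal G$. Let $m\ge2$. The event $\mathcal E_K$ cannot occur on $\Omega_0$. It therefore suffices to show, for each $k<K$, that

$$(\Omega_0\cap\mathcal E_k)\setminus(\mathcal E_{k+1}\cup\mathcal G)\tag{3.2}$$

has probability $\lesssim t$.

*Moving to a hyperplane.* Suppose that (3.2) occurs. Let $(I,z)$ witness $\mathcal E_k$ and put $J=J_I(z)$. Since $\mathcal G$ fails, $\mu_m(J)<\theta$ and $\mu_{m-1}(J)<\rho$. Choose a unit vector $v$ with $\|Jv\|\le\theta$, and an index $j$ with $v_j^2\ge1/n$. There is a point $z'=z+uv$ with $|u|\le\sqrt n\,\ell$ such that $\tau:=z'_j\in\ell\mathbb Z$. We have

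$$\|\Phi_I(z')-\Phi_I(z)\|\le\theta|u|+Lu^2/2\lesssim t^{40},\qquad |r_I(z')-r_I(z)|\lesssim t^{21}.$$

So $(I,z')$ has level $k+1$.

The matrix $J'=J_I(z')$ satisfies $\|J'-J\|\le L|u|\le\theta/m$. Let $\hat J$ be $J'$ without column $j$, and put $S=\theta^2\mathrm{Id}+\hat J\hat J^T$. Lemma 2.3(i), (ii) and the inequality $\hat J\hat J^T\preceq J'J'^T$ give

$$\Delta(\hat J)\ge\frac{2^k}{15n},\qquad S\text{ has two eigenvalues at most }5\rho^2.\tag{3.3}$$

Let $\mathcal H_{j,\tau}$ be the event that some pair $(I,z')$ of level $k+1$ satisfies $z'_j=\tau$ and (3.3). We have shown that (3.2) is covered by the events $\mathcal H_{j,\tau}\setminus\mathcal E_{k+1}$ with $\tau\in\ell\mathbb Z$ and $|\tau|\le3L$. The number of these events is $\lesssim1/\ell$.

*Revealing one column.* Fix $j$ and $\tau$, and condition as in (G). This determines $\Phi$ and $\hat J$ on the hyperplane, for every branch. It therefore determines the set of witnesses of $\mathcal H_{j,\tau}$. If this set is nonempty, fix one witness $(I,z')$.

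Column $j$ of $J_I(z')$ is now a Gaussian vector $w$ with covariance $\sigma^2(1+\tau^2)^{-1}\mathrm{Id}$. If $\mathcal E_{k+1}$ fails, then

$$\Delta(\hat J)(1+w^TS^{-1}w)<2^{k+1},$$

so $w^TS^{-1}w<30n$. By (3.3), the projection of $w$ onto a fixed two-dimensional subspace then has squared norm at most $150n\rho^2$. This has probability $\lesssim\rho^2$.

Summing over $j$ and $\tau$ bounds the probability of (3.2) by $\lesssim\rho^2/\ell=t$. □

Two small singular values were needed to pay for the number of hyperplanes. The last one requires a different argument.

**Proposition 3.2.** $\mathrm{Prob}\big((\Omega_0\cap\mathcal G)\setminus\mathcal R\big)\lesssim t$.

*Proof.* For $1\le i\le2m$, let $\Gamma_i$ be the set of pairs $(I,z)$ with $i\in I$ and

$$\Phi_{I\setminus i}(z)=0,\qquad\mu_{m-1}(J_{I\setminus i}(z))\ge\frac{\rho}{2\sqrt m},\qquad r_I(z)\le t.$$

This set does not depend on row $i$ of $(A,a)$. Let $\Pi(z)$ be the orthogonal projection onto $\ker J_{I\setminus i}(z)$. If $m=1$, the first two conditions are void and $\Pi=\mathrm{Id}$.

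An *$i$-arc* is a $C^1$ curve $\gamma$ of speed at most $1$, defined on an interval of length at most $t^{12}$, such that $(I,\gamma(\cdot))$ stays in $\Gamma_i$ for one branch $I$. Let $\mathcal A_i(h)$ be the event that some $i$-arc contains both a point with $|\Phi_i|\le th$ and a point with $|\Phi_i|\ge h$.

*Step 1. For $h\in\{t^{26},t^{25}\}$, the event $(\Omega_0\cap\mathcal A_i(h))\setminus\mathcal R$ has probability $\lesssim t$.*

Condition on everything except $a_i$, with $\|A\|\le\Lambda$. This fixes the function $\psi=\Phi_i-a_i$ and the compact set

$$V:=\{\psi(z):\ (I,z)\in\Gamma_i,\ \|\Pi(z)\nabla\psi(z)\|\ge t^{15}\}.$$

Put $x=-a_i$, and suppose first that $x\in V$. The corresponding pair has $\Phi_I(z)=0$. For a unit vector $y\in\mathbb R^I$, the number $\nu=\|J_I(z)^Ty\|$ satisfies

$$\nu\ge\|\Pi(z)J_I(z)^Ty\|\ge t^{15}|y_i|,\qquad \nu\ge\frac{\rho}{2\sqrt m}\|y_{I\setminus i}\|-2\Lambda|y_i|.$$

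Hence $1\lesssim\nu t^{-26}$. It follows that $\mu_m(J_I(z))\ge t^{27}$, so $\mathcal R$ holds.

Now suppose that $\mathcal A_i(h)$ holds, with arc $\gamma$. The range of $\psi\circ\gamma$ contains $[x+th,x+h]$ or $[x-h,x-th]$. Values outside $V$ are taken only where $|(\psi\circ\gamma)'|<t^{15}$, so they have total measure at most $t^{27}\le th$. If $\mathcal R$ fails, $x$ therefore belongs to

$$B^+:=\{x'\notin V:\ |[x',x'+h]\setminus V|\le2th\}$$

or to the set $B^-$ defined in the same way with $[x'-h,x']$.

Let $U$ be an interval of length $h$. For each $x'\in B^+\cap U$, the part of $B^+\cap U$ to the right of $x'$ lies in $[x',x'+h]\setminus V$. Hence $|B^+\cap U|\le2th$, and likewise for $B^-$. Partition $\mathbb R$ into such intervals. Since the density of $x$ is unimodal and at most $1/\sigma$,

$$\mathrm{Prob}(x\in B^+\cup B^-)\le4t(1+2h/\sigma)\lesssim t.$$

*Step 2. Construction of an arc.*

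Work on $\Omega_0\cap\mathcal G$, and let $(I,z)$ witness $\mathcal G$. If $\mu_m(J_I(z))\ge\theta$, Lemma 2.2 gives a zero of $\Phi_I$ at distance $\lesssim t^{20}$ from $z$. At this zero $\mu_m\ge\theta/2$ and $r_I\le t$, so $\mathcal R$ holds.

Otherwise, Lemma 2.3(iii) gives $i\in I$ with $\mu_{m-1}(J_{I\setminus i}(z))\ge\rho/\sqrt m$. By Lemma 2.2, $\Phi_{I\setminus i}$ has a zero $z_0$ with $\|z_0-z\|\lesssim t^{28}$. (If $m=1$, take $z_0=z$.) Thus $|\Phi_i(z_0)|\le t^{27}$.

On the ball $z+2t^{12}\mathcal B$ we have $\mu_{m-1}(J_{I\setminus i})\ge\rho/(2\sqrt m)$ and $r_I\le t$. By Lemma 2.3(iv), $\Pi$ is Lipschitz on this ball and varies by $\lesssim t^{12}/\rho=t$. The trace of $\Pi$ is $n-m+1\ge1$. Hence there is an index $j$ with $\Pi_{jj}\ge1/(2n)$ throughout the ball. The solution of

$$\gamma'=\Pi(\gamma)e_j,\qquad\gamma(0)=z_0,$$

on $[0,t^{12}]$ is an $i$-arc. Along it the $j$th coordinate increases by at least $2\ell'$, where $\ell':=t^{12}/(4n)$.

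If $|\Phi_i|\ge t^{26}$ somewhere on this arc, then $\mathcal A_i(t^{26})$ holds. If not, the following event $\mathcal H'_{i,j,\tau}$ holds for some $\tau\in\ell'\mathbb Z$ with $|\tau|\le3L$: some $i$-arc contains points $z',z''$ with

$$z'_j=\tau,\qquad z''_j=\tau+\ell',\qquad|\Phi_i(z')|\le t^{26}.$$

*Step 3. Revealing one entry.*

Fix $i,j,\tau$. Condition on $a_i+\tau A_{ij}$ and on all entries other than $a_i$ and $A_{ij}$. This determines the witnesses of $\mathcal H'_{i,j,\tau}$. Fix one, if there is any.

By (G), $\Phi_i(z'')$ is Gaussian with standard deviation $\ell'\sigma/\sqrt{1+\tau^2}$. If $|\Phi_i(z'')|\ge t^{25}$, then $\mathcal A_i(t^{25})$ holds. Therefore

$$\mathrm{Prob}\big(\mathcal H'_{i,j,\tau}\setminus\mathcal A_i(t^{25})\big)\lesssim t^{13}.$$

There are $\lesssim t^{-12}$ triples $(i,j,\tau)$. So, outside an event of probability $\lesssim t$, the event $\Omega_0\cap\mathcal G$ implies $\mathcal R$ or one of the $4m$ events $\mathcal A_i(t^{26})$, $\mathcal A_i(t^{25})$. Step 1 finishes the proof. □

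**Theorem 3.3.** *There is an absolute constant $C_0\ge2$ with the following property. Let Assumption 2.1 hold, let $T\subset\mathbb R^n$ be a fixed closed set, let $\epsilon,\delta\in(0,1)$, and put*

$$\eta=\eta(\epsilon,\delta):=\Big(\frac{\epsilon\delta\sigma}{2nL}\Big)^{C_0}.$$

*With probability at least $1-\delta$, either $T\cap\mathcal F_\eta(P)=\emptyset$, or there is $z^*\in\mathcal F(P)$ such that:*

(i) $d(z^*,T)\le\epsilon$;

(ii) *for some branch $I$, we have $\Phi_I(z^*)=0$, $\mu_m(J_I(z^*))\ge\eta$, and $\Phi_i(z^*)\ge\eta$ for all $i\notin I$;*

(iii) *for every $Q$ with $\mathbf D_o(P,Q)\le\eta$,*
$$d(z^*,\mathcal F(Q))\le\eta^{-1/2}\,\mathbf D_o(P,Q)\le\epsilon.$$

*Proof.* Let $M=2nL/(\epsilon\delta\sigma)\ge2$, $t=M^{-C'}$ and $\eta=t^{56}$, so that $C_0=56C'$. Then $\Lambda\le C'M^2$. For a large absolute constant $C'$, condition (3.1) holds, $t\le\epsilon$, and a total failure probability $\lesssim t$ is at most $\delta$.

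Condition on $\zeta$ and take $D=T\cap(Z+\zeta\mathcal B)$. We may assume that $D$ is nonempty. At a point of $T\cap\mathcal F_\eta(P)$, the branch that selects the smaller member of each complementary couple gives a pair of level $0$. By Propositions 3.1 and 3.2, outside an event of probability $\lesssim t$, the existence of such a point implies $\Omega_0\cap\mathcal R$.

It remains to gain a margin in the inequalities. Put $a_0=\zeta$ and $\Phi_0(z)=\zeta-d(z,Z)$, and regard $0$ as an index that belongs to no branch. For $0\le k\le2m+1$, let $\mathcal R_k$ be the event that some pair satisfies

$$\Phi_I(z)=0,\qquad\mu_m(J_I(z))\ge t^{27},\qquad d(z,T)\le t,$$

and, for all $i\in\{0,\dots,2m\}\setminus I$,

$$\Phi_i(z)\ge t\ \text{ if }i<k,\qquad\Phi_i(z)\ge-t\ \text{ if }i\ge k.$$

Then $\mathcal R\subset\mathcal R_0$.

For $k\le2m$, consider the pairs with $k\notin I$ that satisfy all these requirements except possibly the one on $\Phi_k$. They do not depend on $a_k$. The supremum of $\Phi_k$ over them is thus $a_k$ plus a quantity independent of $a_k$. On $\mathcal R_k\setminus\mathcal R_{k+1}$ this supremum lies in $[-t,t]$, which has probability at most $2t/\sigma$. After discarding a further event of probability $\lesssim t$, we obtain a witness $(I,z^*)$ of $\mathcal R_{2m+1}$. It is feasible and satisfies (i) and (ii).

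Let $\mathbf D_o(P,Q)\le t^{56}$. Apply Lemma 2.2 to $F=\Phi_I$ and $\tilde F=(G_Q,H_Q)_I$, with $\mu=t^{27}$ and $\varrho=t^{-28}\mathbf D_o(P,Q)\le t^{28}$. It gives a zero of $\tilde F$ within $\varrho$ of $z^*$. This zero lies in $Z+\zeta\mathcal B$, because $\Phi_0(z^*)\ge t$. The other components of $(G_Q,H_Q)$ at the zero are at least $t-2\Lambda t^{28}-t^{56}>0$. Hence it belongs to $\mathcal F(Q)$, which proves (iii). □

**Remark 3.4.** Random constant terms suffice for Sard's theorem, but they do not suffice here. Let $A=0$, $n=m=k+1$, $\sigma=1/n$ and $T=Z=[-2,2]^n$. Take $H_i\equiv1$ for all $i$, $G_i=z_i^2-1$ for $i\le k$, and $G_n=\sum_{i\le k}(2/3)^iz_i$.

With probability tending to one, all $|a_i|\le0.01$. The numbers $w_i=(2/3)^i\sqrt{1-a_i}$ then satisfy $w_{i+1}\ge w_i/2$. Choosing signs greedily gives $|a_n+\sum_i\pm w_i|\le w_k$. So there is a point with exponentially small residual. Yet the problem is infeasible, since almost surely none of these signed sums vanishes.

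### 3.2 Pareto fronts and optimal solutions

**Theorem 3.5.** *Let Assumption 2.1 hold, let $\epsilon,\delta\in(0,1)$, and put*

$$\eta_1:=\Big[\frac{\epsilon\delta\sigma}{16nL^2}\Big(\frac{\epsilon}{5R}\Big)^{s}\Big]^{C_0}.$$

*With probability at least $1-\delta$, every $Q$ with $\mathbf D_o(P,Q)\le\eta_1$ satisfies*

$$\mathbb H^+(\vartheta(Q),\vartheta(P))\le\mathbb H(E(Q),E(P))\le\epsilon.$$

*In particular, the two problems are both feasible or both infeasible.*

*Proof.* Cover $f_P(Z+\mathcal B)$ by at most $(5R/\epsilon)^s$ closed cubes of side $\epsilon/4$. Apply Theorem 3.3 to the preimage $T\subset Z+\mathcal B$ of each cube, with accuracy $\epsilon/(8L)$ and failure probability $\delta(\epsilon/5R)^s$. The corresponding tolerance is $\eta_1$. With probability at least $1-\delta$, the conclusion holds for all the cubes.

Let $z\in\mathcal F_{\eta_1}(P)$ and $\mathbf D_o(P,Q)\le\eta_1$. The point $z$ lies in one of the sets $T$. By (i) and (iii), $\mathcal F(Q)$ contains a point within $\epsilon/(4L)$ of $T$. Hence

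$$\text{there is }z'\in\mathcal F(Q)\text{ with }\|f_P(z')-f_P(z)\|_\infty\le\epsilon/2.\tag{3.4}$$

Apply (3.4) first to $z\in\mathcal F(P)$. Then use (2.1) and apply it to $z\in\mathcal F(Q)$, with $P$ as the target measure. Since $\|f_Q-f_P\|_\infty\le\eta_1\le\epsilon/4$, we obtain $\mathbb H(E(Q),E(P))\le\epsilon$. Adding $\mathbb R^s_+$ to both sets does not increase their distance. □

For stability in decision space, we add the same term $c^Tz$ to every objective. Here $c\sim N(0,\sigma^2\mathrm{Id})$ is independent of $(A,a,\zeta)$. For a fixed reference point $b\in\mathbb R^s$, put

$$\phi_Q(z):=\max_i\,(f_{Q,i}(z)-b_i)+c^Tz,\qquad S_b(Q):=\operatorname*{argmin}_{\mathcal F(Q)}\phi_Q.$$

The points of $S_b(Q)$ are weakly Pareto optimal for the objectives $f_{Q,i}+c^Tz$.

**Theorem 3.6.** *There is an absolute constant $C_1$ with the following property. Let Assumption 2.1 hold, fix $b$ and $\epsilon,\delta\in(0,1)$, and put $\eta_2:=(\epsilon\delta\sigma/2nL)^{C_1}$. With probability at least $1-\delta$ over $(A,a,\zeta,c)$, every $Q$ with $\mathbf D_o(P,Q)\le\eta_2$ satisfies $\mathbb H(S_b(Q),S_b(P))\le\epsilon$.*

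*Proof.* Put $\epsilon'=(\epsilon\delta\sigma/12nL)^2$ and $L'=L+\sqrt{3n/\delta}$. By Markov's inequality, $\phi_P$ is $L'$-Lipschitz with probability at least $1-\delta/3$.

Condition on such a $c$. Apply the proof of Theorem 3.5 to the single objective $\phi_P$, with $(L',4L'^2,\epsilon',\delta/3)$ in place of $(L,R,\epsilon,\delta)$. The resulting tolerance $\eta'$ does not depend on $c$, and $\eta'\ge\eta_2$ if $C_1$ is large. Let $X=\mathcal F_{\eta'}(P)$. If $X$ is empty, so are all the solution sets in question. Otherwise (2.1), (3.4) and $|\phi_Q-\phi_P|\le\epsilon'/4$ show that each $S_b(Q)$ is nonempty and consists of $\epsilon'$-minimizers of $\phi_P$ on $X$.

It remains to bound the diameter of the set of these $\epsilon'$-minimizers. Condition now on $(A,a,\zeta)$ only, and let $v(c)=\min_X\phi_P$. This function is $2L$-Lipschitz. For two $\epsilon'$-minimizers $z,z'$ and $u>0$,

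$$v(c+ue_j)\le v(c)+\epsilon'+uz_j,\qquad v(c-ue_j)\le v(c)+\epsilon'-uz'_j.$$

With $W(c)=v(c)-v(c-ue_j)$, these inequalities give

$$u(z'_j-z_j)\le2\epsilon'+W(c)-W(c+ue_j).$$

We have $|W|\le2Lu$, and the laws of $c$ and $c+ue_j$ are within $u/(2\sigma)$ in total variation. So $\mathbb E[W(c)-W(c+ue_j)]\le2Lu^2/\sigma$.

Take $u=\sqrt{\epsilon'}$ and sum over $j$. The expected diameter is at most $4nL\sqrt{\epsilon'}/\sigma=\epsilon\delta/3$. The diameter therefore exceeds $\epsilon$ with probability at most $\delta/3$. □

## 4 Empirical Probability Measure

Let $P^N$ be the empirical measure of $N$ independent samples from $P$, drawn independently of the smoothing. The SAA problem is the smoothed instance with $Q=P^N$.

**Assumption 4.1.** Each component $g$ of $(f,G,H)$ is $L$-Lipschitz in $z\in Z+\mathcal B$ for every $\xi$. For all such $z$ and all $\lambda\in\mathbb R$,

$$\mathbb E_P\exp\big(\lambda(g(z,\xi)-\mathbb E_P[g(z,\xi)])\big)\le e^{L^2\lambda^2/2}.$$

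**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the smoothed instance has the following property. For every $\alpha\in(0,1)$ and*

$$N\ge\frac{8L^2}{\eta_1^2}\Big(n\log\frac{17L^2}{\eta_1}+\log\frac{2(s+2m)}{\alpha}\Big),\tag{4.1}$$

*we have $\mathbb H^+(\vartheta(P^N),\vartheta(P))\le\epsilon$ with probability at least $1-\alpha$ over the sample. In the setting of Theorem 3.6, the same holds for $\mathbb H(S_b(P^N),S_b(P))$, with $\eta_2$ in place of $\eta_1$.*

*Proof.* We use the standard covering argument, as in [16]. For $\eta\le1$, the set $Z+\mathcal B$ has an $\eta/(4L)$-net with at most $(17L^2/\eta)^n$ points. If all sampling errors on the net are at most $\eta/2$, then $\mathbf D_o(P,P^N)\le\eta$. Chernoff's bound gives

$$\mathrm{Prob}\{\mathbf D_o(P,P^N)>\eta\}\le2(s+2m)(17L^2/\eta)^n\,e^{-N\eta^2/(8L^2)}.$$

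Now apply Theorems 3.5 and 3.6. □

The sample size (4.1) is at most

$$\Big(\frac{2nL}{\sigma\delta}\Big)^{O(1)}\Big(\frac{5R}{\epsilon}\Big)^{O(s)}\log\frac2\alpha .$$

We now show that a factor exponential in $s$ is necessary. Let $n=m=k+1$, $s=2k$, $z=(x,y)\in\mathbb R^k\times\mathbb R$, $Z=[-2,2]^n$ and $P=N(0,1)$. Take

$$f=(x,-x),\qquad G_i=1+x_i,\ \ H_i=1-x_i\ \ (i\le k),\qquad G_n=\xi+y,\ \ H_n=\xi-y.\tag{4.2}$$

Assumptions 2.1 and 4.1 hold with $L=2\sqrt n$ and $R=6$. An *estimator* is any measurable, possibly randomized, rule that sees the $N$ sampled objective and constraint maps of the smoothed instance and returns a set $\hat\vartheta\subset\mathbb R^s$.

**Theorem 4.3.** *Consider (4.2) with $\sigma=n^{-2}$ and $k$ sufficiently large.*

(i) *With probability at least $0.9$, there is a measure $Q$ with $\mathbf D_o(P,Q)\le e^{-k/70}$ such that $\mathbb H(\mathcal F(Q),\mathcal F(P))>1$ and $\mathbb H^+(\vartheta(Q),\vartheta(P))>1$.*

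(ii) *If $N\le e^{s/80}$, every estimator satisfies $\mathbb H^+(\hat\vartheta,\vartheta(P))>1/2$ with probability at least $0.4$ over the smoothing and the sample.*

*Proof.* (i) Write the affine perturbations of $G_n$ and $H_n$ as $u+w$ and $u-w$. Then $u(z)=2^{-1/2}\sigma\,g^T(z,1)$, where $g$ is standard Gaussian in $\mathbb R^{n+1}$. The vector $g$ is independent of $w$ and of the other perturbations. The last constraint becomes

$$u(z)=|y+w(z)|.$$

With probability $1-o(1)$, all the perturbations are $o(1)$ on $[-3,3]^n$ and have Lipschitz constants $o(1)$ in the maximum norm. Below we need only the bound $0.01$ for these quantities.

For $\omega\in\{\pm1\}^k$, set the smoothed $G_i$ to zero if $\omega_i=-1$ and the smoothed $H_i$ to zero if $\omega_i=1$. Add the equation $y+w(z)=\tau$. By the contraction principle, this system has a unique solution $z_\omega(\tau)$. It is affine in $\tau$, with $\|z_\omega'\|_\infty\le2$, and

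$$\|z_\omega(\tau)-(\omega,\tau)\|_\infty\le0.01\qquad\text{for }|\tau|\le1.$$

Every feasible point lies on one of these lines and then satisfies $\|x-\omega\|_\infty\le0.01$. The slope of $\tau\mapsto u(z_\omega(\tau))$ is at most $0.02$ in modulus. Hence the line for $\omega$ contains a feasible point if and only if $u(z_\omega(0))\ge0$. We then call $\omega$ feasible.

Note that $f(z')\le f(z)+\epsilon\mathbf 1$ is equivalent to $\|x'-x\|_\infty\le\epsilon$. So if two such instances have different sets of feasible $\omega$, both their feasible sets and their fronts are more than $1$ apart.

Hoeffding's inequality and a greedy choice give a set $\mathcal C\subset\{\pm1\}^k$ with $|\mathcal C|\ge\frac12e^{k/32}$ and $|\omega^T\omega'|\le k/4$ for distinct members. Let $v_\omega$ be the unit vector in the direction of $(z_\omega(0),1)$. These vectors do not depend on $g$. For large $k$, we have $|v_\omega^Tv_{\omega'}|\le0.3$ for distinct $\omega,\omega'\in\mathcal C$.

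Put $h=e^{-k/64}$, and let $Y$ count the $\omega\in\mathcal C$ with $g^Tv_\omega\in[-h,0)$. Conditionally on the other perturbations,

$$\mathbb EY=(1+o(1))\frac{|\mathcal C|h}{\sqrt{2\pi}}\to\infty,\qquad\mathbb EY^2\le\mathbb EY+\frac{|\mathcal C|^2h^2}{2\pi\sqrt{0.91}}.$$

Thus $\mathrm{Prob}(Y>0)\ge0.95-o(1)$.

If $Y>0$, increasing the last coordinate of $g$ by $h'=2\sqrt n\,h$ makes an infeasible $\omega$ feasible. This change has the same effect as replacing $P$ by $Q=N(\sigma h'/\sqrt2,1)$. Since $\mathbf D_o(P,Q)\le h'\le e^{-k/70}$, assertion (i) follows.

(ii) Fix the other perturbations and $\zeta$. Let $p(g)$ be the conditional probability that the estimator errs by more than $1/2$, and put $g'=g+h'e_{n+1}$. The laws of the observations under $g$ and $g'$ are within $\sqrt N\,h'=o(1)$ in total variation. On the event constructed in (i), no output is within $1/2$ of both fronts. Hence $p(g)+p(g')\ge1-o(1)$ on this event.

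The laws of $g$ and $g'$ are themselves within $h'$ in total variation. Taking expectations gives $2\,\mathbb E\,p(g)\ge0.9-o(1)$, which proves (ii). □

**Remark 4.4.** For (4.2) with $\sigma=n^{-2}$, Theorems 4.2 and 4.3 show that the sample size needed for accuracy $1/2$ with probability $2/3$ is $e^{\Theta(s)}$.

By Theorem 4.3(i), with probability at least $0.9$, a Lipschitz estimate for this feasible set of the kind used in [8, 9] must have an exponentially large modulus or an exponentially small range of validity. Nevertheless, with the same constraints and any fixed number of the objectives, Theorem 4.2 gives a sample size polynomial in $n$.
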